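# Generalized Weighted Model Counting: A Short Analysis of the Monte-Carlo Meta-Algorithm for DNF Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the meta-algorithm of Xia (2012), which estimates the total weight of the valuations satisfying a $k$-clause DNF formula. It assumes an oracle for the marginals of a Bayesian network that is pointwise within a factor $c$ of the normalized weights.

We give a short, self-contained proof of its guarantee. The proof rests on one observation: the algorithm draws each satisfying valuation at least $1/(c^2k)$ times as often as the zero-variance sampler would. This replaces the two-sided estimate in the original proof, which is incorrect as printed. When the formula has positive weight, the proof shows that $\lceil 4c^2k/\epsilon^2\rceil$ samples give relative error below $\epsilon$ with probability greater than $3/4$. The original theorem uses $4c^4k^4/\epsilon^2$ samples.

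## Introduction

A security in a combinatorial prediction market is a bet on a logical formula, and its price is a sum over exponentially many outcomes. Xia (2012) abstracted the computation of such sums as *generalized weighted model counting (GWMC)* and gave a Monte-Carlo algorithm for formulas in disjunctive normal form (DNF). The main theorem of that paper assumes that the normalized weights are within a constant factor $c$ of a Bayesian network. It states that the algorithm is unbiased and achieves relative error below $\epsilon$ with probability greater than $3/4$, using polynomial time and polynomially many marginal queries.

The original proof bounds the value of a sample from above and from below, converts these into two bounds relative to the mean, and then derives a variance bound. We instead bound the *probability* of drawing a valuation, and only from below. The quantity to be estimated appears in this bound from the start, so no conversion is needed. The first two moments then take one line each, and Chebyshev's inequality finishes the proof. The result (Theorem 1) contains the original theorem, for the same algorithm and under the same hypothesis.

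**Related Work.** The sampling scheme comes from Karp and Luby (1983) and Karp, Luby, and Madras (1989), abbreviated KLM. So does the use of the fact that the $k$ clause probabilities sum to at most $k$ times the probability of the formula. Xia and Pennock (2011) adapted the scheme to tournament markets, and Xia (2012) extended it to arbitrary marginal oracles. Dworkin, Kearns, and Xia (2014) reduce DNF queries to approximate marginal inference. Burkhardt, Harris, and Schmitt (2026) give faster algorithms for product weights.

Apart from Xia's, the closest analysis we know is that of Owen, Maximov, and Chertkov (2019), who treat the KLM scheme as mixture importance sampling. Their Theorem 1 and Corollary 1 bound the relative variance of a sample by $k-1$, which is the case $c=1$ of our bound. Their Section 3 gives a variance formula for a general integrand, from which our bound could also be derived. Requiring a sampler to dominate a multiple of its target is the idea behind rejection sampling (von Neumann 1951). Controlling importance sampling through the second moment of the likelihood ratio is also standard; see (Agapiou et al. 2017). Our proof borrows these ideas but invokes none of these results.

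**Comments on Significance and Limitations.** The original argument is already short, so the simplification is modest, and it introduces no new technique. For $c=1$ our proof is the classical one. What it shows is that approximate weights need no additional step, because both factors of $c$ fit into the one classical inequality. We know of no simpler complete proof, although our detailed comparison covers only (Xia 2012) and (Owen, Maximov, and Chertkov 2019).

The one-sided argument has two further benefits. It avoids a false intermediate claim in the original proof (Example 1), and it uses only part of the approximation hypothesis (see the remark after Theorem 1).

## Preliminaries

### Formulas and Marginals

Let $\mathbf{x}_1,\dots,\mathbf{x}_m$ be Boolean variables, and call $\vec x\in\{0,1\}^m$ a *valuation*. A DNF formula has the form $F=C_1\vee\cdots\vee C_k$, where each *clause* $C_j$ is a conjunction of literals on distinct variables. We write $n(\vec x)$ for the number of indices $j$ with $C_j(\vec x)=1$. For a distribution $\pi$ and a formula $C$, let $\pi(C)=\sum_{\vec x:C(\vec x)=1}\pi(\vec x)$.

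### Averages of Independent Samples

The only outside fact used in the proof of Theorem 1 is Chebyshev's inequality. If $\bar X$ is the average of $Z$ independent copies of a random variable $X$ with finite variance, then for every $t>0$,

$$\Pr\big(|\bar X-E[X]|\ge t\big)\le \frac{\mathrm{Var}(X)}{Zt^2}.$$

## Generalized Weighted Model Counting

The following two definitions are due to Xia (2012).

**Definition 1** *An instance of GWMC consists of a formula $F$ and a nonnegative, polynomial-time computable function $w$ on valuations. The quantity to be computed is*

$$W(F)=\sum_{\vec x:F(\vec x)=1}w(\vec x).$$

When $w$ lists the prices of individual outcomes in a market, $W(F)$ is the price of the security $F$. We assume that $W=\sum_{\vec x}w(\vec x)$ is positive, and write $\pi_w=w/W$.

**Definition 2** *Let $c\ge1$. A distribution $\pi^*$ is a $c$-approximation to $\pi_w$ if $\pi_w(\vec x)/c\le\pi^*(\vec x)\le c\,\pi_w(\vec x)$ for every valuation $\vec x$.*

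## The Meta Algorithm

We restate Xia's algorithm with the number of samples $Z$ as a parameter. The original choice, after rounding, is $Z=\lceil4c^4k^4/\epsilon^2\rceil$. The distribution $\pi^*$ is given as a Bayesian network, and the oracle CompMargin returns $\pi^*(C)$ for any conjunction of literals $C$. As in the original, a random choice with explicitly computed probabilities is a basic operation.

> **Algorithm 1: GWMC**
>
> **Input:** $w$, $\pi^*$, a DNF formula $F=C_1\vee\cdots\vee C_k$, and $Z$.
>
> 1. Query $\pi^*(C_1),\dots,\pi^*(C_k)$, and let $G$ be their sum.
> 2. Repeat the following $Z$ times, independently.
>    - (a) Draw $j$ with probability $\pi^*(C_j)/G$, and set $C\leftarrow C_j$.
>    - (b) While some variable $\mathbf x$ is absent from $C$, query $\pi^*(C\wedge\mathbf x)$ and $\pi^*(C\wedge\neg\mathbf x)$. Replace $C$ by one of these two conjunctions, chosen with probability proportional to its marginal.
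>    - (c) Let $\vec x$ be the valuation specified by $C$. Record the sample $X=\dfrac{w(\vec x)\,G}{\pi^*(\vec x)\,n(\vec x)}$.
> 3. **Output** the average of the $Z$ samples.

Under Definition 2, $W(F)=0$ exactly when $G=0$, in which case we return the exact answer $0$ after Step 1. No output could satisfy the strict inequalities in (1) below in that case, so the original statement tacitly excludes it. That statement also prints "$\epsilon>1$", whereas we cover every $\epsilon>0$.

**Theorem 1** *Let $F$ be a DNF formula with $k$ clauses and $W(F)>0$, let $\pi^*$ be a $c$-approximation to $\pi_w$, and let $\epsilon>0$. For every integer $Z\ge4c^2k/\epsilon^2$, the output of Algorithm 1 has expectation $W(F)$, and*

$$\Pr\big((1-\epsilon)W(F)<\mathit{Output}<(1+\epsilon)W(F)\big)>\frac34. \tag{1}$$

*The algorithm makes at most $k+(2m+1)Z$ calls to CompMargin, and its remaining work is polynomial in $Z$ and the input size. In particular, for constant $c$, both costs are polynomial in $1/\epsilon$ and the input size when $Z=\lceil4c^4k^4/\epsilon^2\rceil$ or $Z=\lceil4c^2k/\epsilon^2\rceil$.*

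**Proof of Theorem 1:** Write $\mu=W(F)$, and let $q(\vec x)$ be the probability that one iteration draws $\vec x$. The valuations that can be drawn are those with $F(\vec x)=1$ and $\pi^*(\vec x)>0$. Below, $\vec x$ ranges over these valuations. They include every satisfying valuation of positive weight, so $\sum_{\vec x}w(\vec x)=\mu$.

Step 2(b) extends $C$ to $C'$ with probability $\pi^*(C')/\pi^*(C)$. These ratios telescope, so each of the $n(\vec x)$ clauses satisfied by $\vec x$ contributes $\frac{\pi^*(C_j)}{G}\cdot\frac{\pi^*(\vec x)}{\pi^*(C_j)}$ to $q(\vec x)$. Since $n(\vec x)\ge1$, and each of the $k$ terms of $G$ is at most $\pi^*(F)\le c\,\pi_w(F)$,

$$q(\vec x)=\frac{n(\vec x)\,\pi^*(\vec x)}{G}\ \ge\ \frac{\pi_w(\vec x)/c}{kc\,\pi_w(F)}=\frac{w(\vec x)}{c^2k\,\mu}. \tag{2}$$

Thus $X=w(\vec x)/q(\vec x)\le c^2k\mu$. As $X$ is nonnegative,

$$E[X]=\sum_{\vec x}w(\vec x)=\mu,\qquad E[X^2]\le c^2k\mu\,E[X]=c^2k\mu^2.$$

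The output is therefore unbiased, and Chebyshev's inequality gives (1):

$$\Pr\big(|\mathit{Output}-\mu|\ge\epsilon\mu\big)\le\frac{c^2k-1}{Z\epsilon^2}<\frac14.$$

Step 1 makes $k$ oracle calls. Each iteration makes at most $2m$ calls in Step 2(b) and one for $\pi^*(\vec x)$. Its other work is one evaluation of $w$, $k$ clause tests, and $O(m+k)$ arithmetic operations and random choices. □

**Remark:** The proof uses only that $\pi^*(\vec x)\ge\pi_w(\vec x)/c$ on satisfying valuations, and the single aggregate bound $\pi^*(F)\le c\,\pi_w(F)$. Theorem 1 therefore holds with these two conditions in place of Definition 2. For instance, $w$ may vanish on valuations where $\pi^*$ is positive. Samples can then equal $0$, so an argument that bounds them away from $0$ would not apply.

For a polytree Bayesian network given by its conditional probability tables, belief propagation computes the probability of any conjunction of literals in polynomial time (Pearl 1988). Using it as CompMargin recovers Xia's corollary with the smaller sample size.

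**Corollary 1** *Fix a constant $c$. Suppose we are given a $k$-clause DNF formula $F$ and the tables of a polytree Bayesian network that is a $c$-approximation to $\pi_w$. Then Algorithm 1 with $Z=\lceil4c^2k/\epsilon^2\rceil$ is an unbiased fully polynomial-time randomized approximation scheme for $W(F)$.*

The proof of Theorem 1 gives $\mathrm{Var}(X)/E[X]^2\le c^2k-1$. The next example, which is not needed for the theorem, shows that the order $c^2k$ is attained. It also locates the error in the original argument.

**Example 1** Let $c>1$, choose $m\ge2$ with $2^m\ge c+1$, and let $w\equiv1$. Take

$$C_1=\mathbf x_1\wedge\cdots\wedge\mathbf x_{m-1},\qquad C_2=\cdots=C_k=C_1\wedge\mathbf x_m.$$

The satisfying valuations are $\vec a=(1,\dots,1,0)$ and $\vec b=(1,\dots,1)$, so $W(F)=2$. Set $\pi^*(\vec a)=2^{-m}/c$ and $\pi^*(\vec b)=2^{-m}c$, and spread the remaining mass evenly over the other valuations. On those valuations,

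$$\frac{\pi^*}{\pi_w}=\frac{2^m-c-1/c}{2^m-2}\in\Big[\frac1c,\,1\Big],$$

so $\pi^*$ is a $c$-approximation to $\pi_w$. With $R=c^2k$, we have $q(\vec a)=1/(R+1)$ and $q(\vec b)=R/(R+1)$. The corresponding samples are $R+1$ and $(R+1)/R$, which gives

$$\frac{\mathrm{Var}(X)}{E[X]^2}=\frac{(R-1)^2}{4R}\ge\frac{c^2k-2}{4}.$$

The proof in (Xia 2012) asserts that $X\le ck\,E[X]$ always holds. For $c=2$, the sample at $\vec a$ is $4k+1$, while $ck\,E[X]=4k$. The error affects only the proof, which can also be repaired by replacing $ck$ with $c^2k$ in both of its bounds on $X$.

## Summary and Future Work

For DNF formulas whose weights have a $c$-approximation with a marginal oracle, the accuracy of Xia's meta-algorithm follows from Inequality (2) and Chebyshev's inequality. The relative variance of a sample is at most $c^2k-1$, and its order cannot be improved for this estimator. A natural next question is whether the adaptive stopping and lazy sampling methods developed for product weights can reduce the number of oracle calls in this setting.

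## References

Agapiou, S.; Papaspiliopoulos, O.; Sanz-Alonso, D.; and Stuart, A. M. 2017. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science* 32(3):405–431. arXiv:1511.06196.

Burkhardt, P.; Harris, D. G.; and Schmitt, K. T. 2026. Scalable algorithms for approximate DNF model counting. arXiv:2601.10511.

Dworkin, L.; Kearns, M.; and Xia, L. 2014. Efficient inference for complex queries on complex distributions. In *Proceedings of AISTATS*, PMLR 33:211–219.

Karp, R. M., and Luby, M. 1983. Monte-Carlo algorithms for enumeration and reliability problems. In *Proceedings of FOCS*, 56–64.

Karp, R. M.; Luby, M.; and Madras, N. 1989. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* 10:429–448.

Owen, A. B.; Maximov, Y.; and Chertkov, M. 2019. Importance sampling the union of rare events with an application to power systems analysis. *Electronic Journal of Statistics* 13(1):231–254. arXiv:1710.06965.

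Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann.

von Neumann, J. 1951. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* 12:36–38.

Xia, L. 2012. Generalized weighted model counting: An efficient Monte-Carlo meta-algorithm. In *Machine Aggregation of Human Judgment*, AAAI Technical Report FS-12-06.

Xia, L., and Pennock, D. M. 2011. An efficient Monte-Carlo algorithm for pricing combinatorial prediction markets for tournaments. In *Proceedings of IJCAI*.
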